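\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pP}{\widetilde{\mathbb{P}}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rhob}{\boldsymbol{\rho}}

\title{Nearly Coherent Prices for Pair Betting:\\
A Trade-off with Running Time That Is Tight under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

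\begin{document}
\maketitle

\begin{abstract}
Abernethy, Chen, and Vaughan made pair betting on $n$ competitors tractable by
letting prices leave the convex hull of the payoffs, which admits arbitrage. We
ask how far outside the hull an efficient market must let its prices go. Call
the average absolute distance, per security, from the nearest arbitrage-free
price vector the \emph{incoherence}. Their relaxation has incoherence at least
$1/6-o(1)$. For every $4\le s\le n$ we construct a linear relaxation of size
$n^{O(1)}2^{O(s)}$ with incoherence $O(1/\sqrt s)$. This gives a path
independent, polynomial time market with the same loss and depth guarantees as
theirs and incoherence $O(1/\sqrt{\log n})$.

Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), this is
optimal up to a constant factor. For regularly growing time bounds $T$ between a
fixed polynomial and $2^{cn}$, the best incoherence available with time $T$ per
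trade and loss at most $T$ is of order $1/\sqrt{\log T}$. The lower bound also
covers randomized and history dependent market makers, provided that their
charges are tied to their posted prices.
\end{abstract}

\section{Introduction}

Prices in a prediction market are meant to be read as probabilities. Suppose
that a market on a horse race prices each of ``A beats B,'' ``B beats C,'' and
``C beats A'' at \$0.20. No distribution over finishing orders produces these
numbers. At least one of the three events always occurs, so a trader who buys
one share of each makes \$0.40 without taking any risk. Prices that do come from
a distribution over outcomes are called \emph{coherent}.

A \emph{pair betting} market offers a security of this kind for every pair among
$n$ competitors. Keeping all of its prices coherent, while keeping the market
maker's loss under control, requires solving the NP-hard maximum acyclic
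subgraph problem. Abernethy, Chen, and Vaughan~\cite{ACV} proposed a way around
this. They showed that a market maker may enlarge the region of allowed prices
without increasing its worst-case loss, and they ran pair betting over a region
due to Megiddo~\cite{Meg}, which enforces coherence on each triple of
competitors. They did not quantify how incoherent the resulting prices can be,
or whether another efficient market could do better.

This paper answers both questions. We measure a price vector by its
\emph{incoherence}, the average amount by which the prices must be changed to
make them coherent. Equivalently, this is the riskless profit per security
available at those prices to a trader who may hold at most one share, long or
short, of each. Megiddo's region has incoherence at least $1/6-o(1)$. Enforcing
coherence on all groups of any fixed size still leaves a positive constant.

Our main construction is a price region that can be optimized over in time
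$n^{O(1)}2^{O(s)}$ and has incoherence $O(1/\sqrt s)$. Taking $s=\log n$ gives a
polynomial time market, inside the framework of~\cite{ACV}, whose incoherence
tends to zero. The constants are large, so this is an asymptotic result and not
yet a practical design.

We then prove a matching lower bound, assuming randomized Gap-ETH. For regularly
growing $T\le 2^{cn}$, a market maker that spends time $T$ per trade, loses at
most $T$, and charges in line with its posted prices cannot have incoherence
$o(1/\sqrt{\log T})$. The two results also determine, under the same hypothesis,
the cost of estimating the maximum acyclic subgraph of a digraph with weights in
$[0,1]$ to within $\epsilon n^2$. Up to a factor polynomial in $n$, it is
$2^{\Theta(1/\epsilon^2)}$.

\paragraph{Preliminaries and Related Work:}
An outcome is a ranking $\pi:[n]\to[n]$. There are $K=\binom n2$ securities. For
$i<j$, security $(i,j)$ pays $\rho_{ij}(\pi)=1$ if $\pi(i)<\pi(j)$ and $0$
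otherwise. A bet that $j$ beats $i$ amounts to a dollar and a short position in
this security. The coherent price vectors form the convex hull $\Hull_n$ of the
vectors $\rhob(\pi)$, known as the linear ordering polytope. We write
$h(\w)=\max_\pi\rhob(\pi)\cdot\w$ for the largest payoff of a bundle $\w$.

In the framework of~\cite{ACV}, a compact convex region $\Pi\supseteq\Hull_n$
and a strictly convex function $R$ define the cost function
$C(\q)=\max_{\x\in\Pi}\x\cdot\q-R(\x)$. When the traders hold $\q$, the posted
prices are $\nabla C(\q)$ and a bundle $\rb$ costs $C(\q+\rb)-C(\q)$. We call
the market with $R(\x)=\frac\beta2\|\x-\frac12\one\|_2^2$ the \emph{quadratic
market on $\Pi$}. Its price vector is the Euclidean projection of
$\frac12\one+\q/\beta$ onto $\Pi$. Every point of $\Pi$ is therefore reachable,
and prices are $1/\beta$-Lipschitz in $\q$, which we express by saying that the
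market has depth $\beta$. Since $C(\mathbf 0)=0$ and
$C(\q)\ge\rhob(\pi)\cdot\q-\beta K/8$, it loses at most $\beta K/8$.

Chen et al.~\cite{CFLPW} proved that pricing pair bets with the logarithmic
market scoring rule is \#P-hard. Later combinatorial markets remove some
arbitrage by generating constraints~\cite{DLP}, or remove all of it by calling
an integer programming solver~\cite{KDLB}. Cotton~\cite{Cot} relates arbitrage
to fees proportional to a norm of the trade, a viewpoint close to our
Proposition~\ref{prop:meaning}. We know of no earlier polynomial time, bounded
loss pair betting market with vanishing incoherence.

The closest techniques come from approximation schemes for dense problems, which
guess the values of a random sample of the variables~\cite{AKK}. For maximum
acyclic subgraph, additive error $\epsilon n^2$ was achieved in time
$n^{\mathrm{poly}(1/\epsilon)}$ by Arora, Frieze, and Kaplan~\cite{AFK}, and
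with dependence $2^{\tilde O(1/\epsilon^2)}$ by Frieze and Kannan~\cite{FK}.
Mathieu and Schudy~\cite{MS} obtained $2^{O(1/\epsilon^2)}$ for maximum cut.
These algorithms treat one objective at a time, whereas a cost function needs a
single convex region that serves all objectives. The Sherali--Adams hierarchy
supplies such regions~\cite{dlVK,YZ}, but their size is polynomial only for
constant $\epsilon$. Faster hierarchy solvers~\cite{GS} keep a part of the
hierarchy that depends on the instance.

We borrow the method of rounding by conditioning from~\cite{dlVK,BRS,YZ}, and
the idea of splitting a ranking dyadically to avoid a logarithmic loss from
Fernandez de la Vega~\cite{dlV}. What we add is a fixed, polynomial size family
of samples, each read at several resolutions, and a fourth moment analysis that
works inside a linear program.

On the side of hardness, Ailon and Alon~\cite{AA} studied NP-hardness for fully
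dense problems. Jain, Koehler, and Risteski~\cite{JKR} proved Gap-ETH trade-offs
for Ising models with error measured against the Frobenius norm. To obtain the
exponent $1/\epsilon^2$ with bounded weights, we use the random sign embedding
of $\ell_2$ into $\ell_1$, a familiar tool in the hardness of operator
norms~\cite{BGGLT}.

\section{Measuring Arbitrage in a Relaxed Market}

The raw amount of riskless profit does not distinguish one relaxation from
another. If $\Pi\ne\Hull_n$, there is a bundle $\w$ with
$\max_{\x\in\Pi}\x\cdot\w>h(\w)$. Once somebody has bought $t\w$ from the
quadratic market, selling it back earns a riskless profit that grows linearly in
$t$. We therefore measure profit relative to the size of the position.

\begin{definition}
The \emph{incoherence} of a price vector $\x$ is
$\inc(\x)=\min_{\y\in\Hull_n}\|\x-\y\|_1/K$. The incoherence of a region, or of
a market, is the supremum of $\inc(\x)$ over its price vectors.
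\end{definition}

The following consequence of duality gives this quantity its economic
meaning.\footnote{Proofs that are not given in the text are in the appendix.}

\begin{proposition}\label{prop:meaning}
Let $C$ be convex and differentiable. For every $\q$, the number
$\inc(\nabla C(\q))$ is the least $\epsilon\ge0$ such that
\[
\min_\pi\rhob(\pi)\cdot\rb-\bigl(C(\q+\rb)-C(\q)\bigr)\le\epsilon K\|\rb\|_\infty
\qquad\text{for all }\rb\in\reals^K .
\]
\end{proposition}

Megiddo's region consists of the points of $[0,1]^K$ at which the prices of
``$i$ beats $j$,'' ``$j$ beats $k$,'' and ``$k$ beats $i$'' sum to at least $1$
for all distinct $i,j,k$. The obvious way to tighten it is to look at larger
groups. Call a region \emph{$s$-local} if it is defined by constraints that hold
on $\Hull_n$ and that each involve only the prices among some $s$ competitors.
Classical arguments about tournaments~\cite{EM,Spe} limit what this can achieve.

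\begin{proposition}\label{prop:local}
Megiddo's region has incoherence at least $1/6-\sqrt{\ln n/(n-1)}$. Every
$s$-local region has incoherence at least $1/(12\sqrt s)-\sqrt{\ln n/(n-1)}$.
\end{proposition}

Vanishing incoherence thus requires groups of unbounded size, and then there are
too many groups to check them all.

\section{Designing a Tighter Price Region via Sampling}

We will check only polynomially many groups, and record only $O(s)$ bits about a
group of $s$ competitors. Recording the order of the group would take about
$s\log s$ bits, which is too many for a tight result.

\subsection{Constructing the Region}\label{sec:construct}

Fix $4\le s\le n$. We assume that $n$ is a power of two. Otherwise we add fewer
than $n$ dummy competitors, carry out the construction, and project their prices
away. Let
\[
L=\lfloor\tfrac12\log_2s\rfloor,\qquad
s_\ell=\lceil s\,2^{-\ell/4}\rceil\quad(1\le\ell\le L).
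\]
The \emph{label} $\tau_i\in\{0,1\}^L$ of competitor $i$ consists of the first
$L$ bits of $\pi(i)-1$, written with $\log_2n$ bits. The first bit tells which
half of the field $i$ finishes in, the first two tell which quarter, and so on.
Labels are compared as binary numbers, and we index all label bits by
$[n]\times[L]$.

Identify $[n]$ with the field of $n$ elements, and fix distinct elements
$z_1,\dots,z_s$. A \emph{sample} is a sequence $\omega=(p(z_1),\dots,p(z_s))$,
where $p$ is a polynomial of degree at most three. There are $n^4$ samples. Any
four entries of a uniformly random sample are independent and uniform. The
\emph{profile} of $\omega$ is the set of bits
\[
P(\omega)=\{(\omega_t,\ell):1\le\ell\le L,\ 1\le t\le s_\ell\}.
\]
It contains the first $\ell$ bits of $\tau_{\omega_t}$ whenever $t\le s_\ell$.
Finer positions are recorded for fewer competitors, and
$|P(\omega)|\le\sum_\ell s_\ell\le6s$.

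A \emph{view} is a set $V=P(\omega)\cup P(\omega')\cup(\{i\}\times[L])$, formed
from two samples and one competitor. There are at most $n^9$ views, each with at
most $13s$ bits. For each view we introduce variables describing a probability
distribution $\mu_V$ on $\{0,1\}^V$. We require any two of these distributions
to have the same marginal on their common bits. A function whose bits lie within
a view then has an unambiguous expectation, written $\pE$, and we use $\pP$ for
the corresponding probabilities. In particular, any two labels lie within a
view. The remaining constraints are
\begin{align}
\sum_{i,j\in[n]}\pP[\tau_i\text{ and }\tau_j\text{ share their first }\ell\text{ bits}]
&\le n^22^{-\ell} &&(1\le\ell\le L),\label{eq:balance}\\
\pP[\tau_i<\tau_j]\ \le\ x_{ij}&\le\pP[\tau_i\le\tau_j] &&(i<j).\label{eq:link}
\end{align}
All of these constraints are linear. Let $\Pi_s$ be the set of price vectors
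$\x$ for which they can be satisfied.

\subsection{Bounding the Incoherence}

\begin{theorem}\label{thm:upper}
For all $4\le s\le n$, the polytope $\Pi_s$ contains $\Hull_n$ and is the
projection of an explicit linear system of size $n^{O(1)}2^{O(s)}$. For every
$\x\in\Pi_s$, a point $\y\in\Hull_n$ with $\|\x-\y\|_1\le200K/\sqrt s$ exists
and can be computed in time $n^{O(1)}2^{O(s)}$ times a polynomial in the bit
length of $\x$.
\end{theorem}

To obtain $\y$, we pick a random sample, draw its profile bits, and then draw
the labels of all competitors independently given those bits. This discards the
remaining correlation between each competitor and the rest of the field. The
profile already gives a good estimate of any weighted count of the field, so
little correlation remains. At resolution $\ell$ a competitor is compared with a
block holding only a $2^{-\ell}$ fraction of the field. The errors therefore
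decay geometrically in $\ell$, even though the samples shrink.

Convex quadratic programs can be solved exactly in polynomial time~\cite{KTK},
so the theorem yields a market.

\begin{corollary}\label{cor:market}
The quadratic market on $\Pi_s$ is path independent, has depth $\beta$, loses at
most $\beta K/8$, and has incoherence at most $200/\sqrt s$. Its costs and
prices can be computed in time $n^{O(1)}2^{O(s)}$ times a polynomial in the bit
length of $(\q,\beta)$. For $s=\lceil\log_2n\rceil$, it runs in polynomial time
and has incoherence $O(1/\sqrt{\log n})$.
\end{corollary}

Abernethy et al.~\cite[Proposition 3]{ACV} express arbitrage through the Bregman
divergence between the hull and the current prices. For the quadratic market
this is $\frac\beta2\min_{\y\in\Hull_n}\|\x-\y\|_2^2$. A variant of our region
controls that quantity as well.

\begin{proposition}\label{prop:euclid}
If the construction is run with $L=\lfloor\log_2s\rfloor$ and $s_\ell=s$ for all
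$\ell$, it has size $n^{O(1)}2^{O(s\log s)}$, and each of its price vectors
satisfies $\min_{\y\in\Hull_n}\|\x-\y\|_2^2=O(K\log^2s/s)$.
\end{proposition}

\subsection{Removing Arbitrage via Small Fees}\label{sec:fees}

Because $\y$ can be computed, the market maker can charge for its own
incoherence. At prices $\x$, let it add a fee of $|x_{ij}-y_{ij}|$ for each
share of security $(i,j)$ bought or sold. By convexity, a bundle $\rb$ then
costs at least
\[
\x\cdot\rb+\sum_{i<j}|x_{ij}-y_{ij}|\,|r_{ij}|\ \ge\ \y\cdot\rb
\ \ge\ \min_\pi\rhob(\pi)\cdot\rb .
\]
No single trade is now an arbitrage, the loss bound is unchanged, and the fee
averaged over the securities is at most $200/\sqrt s$. The fees break path
independence. For a sequence of trades we claim only the bound of
Proposition~\ref{prop:meaning}, applied to the net position.

\section{Bounding What Any Efficient Market Maker Can Achieve}

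Our lower bound rests on the following hypothesis of Dinur~\cite{Din} and of
Manurangsi and Raghavendra~\cite{MR}.

\begin{hypothesis}[Randomized Gap-ETH]
There are constants $\eta,\delta\in(0,1)$ such that no randomized algorithm
running in time $O(2^{\delta M})$ can distinguish, with error at most $1/3$,
satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment
violates at least $\eta M$ clauses.
\end{hypothesis}

Call formulas of the second kind \emph{$\eta$-far}. Call a bundle \emph{simple}
if its entries lie in $[-1,1]$ and are fractions with denominators at most $4n$.
The key step encodes a formula in a simple bundle.

\begin{lemma}\label{lem:reduction}
For every $\eta\in(0,1)$ there are constants $\gamma,c_0>0$ and a randomized
algorithm with the following property. Given a 3-CNF formula with a sufficiently
large number $M$ of clauses and an integer $n\ge c_0M$, it outputs in time
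$n^{O(1)}$ a simple bundle $\w$ and a number $\theta$. With probability at least
$0.99$, we have $h(\w)\ge\theta+\gamma n^2/\sqrt M$ if the formula is
satisfiable, and $h(\w)\le\theta-\gamma n^2/\sqrt M$ if it is $\eta$-far.
\end{lemma}

Simply replacing each vertex of a sparse hard instance by a group of competitors
would place bets on about a $1/M$ fraction of the pairs, giving a gap of order
$n^2/M$. Our reduction spreads the instance over a constant fraction of the
pairs using random signs. Cancellation among the signs costs only a factor of
$\sqrt M$.

A market maker with limited loss must eventually price $\w$ at nearly $h(\w)$ if
a trader keeps buying it. A market maker with small incoherence can never price
it much higher. Its prices therefore reveal which kind of formula was encoded.

Call a time bound $T(n)$ \emph{regular} if it is nondecreasing and
time-constructible, and satisfies $n\le T(n)$ and $T(n+1)\le T(n)^2$ for all
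large $n$.

\begin{theorem}\label{thm:lower}
Assume randomized Gap-ETH. There is a constant $c>0$ for which the following
holds. Let $T=T(n)$ be regular with $T\le2^{cn}$ for large $n$, and let
$\epsilon=c/\sqrt{\log_2T}$. No market making algorithm, even a randomized and
history dependent one, can guarantee for all large $n$ that on each sequence of
$T$ simple bundles, with probability at least $0.9$,
\begin{enumerate}
\item it spends time at most $T$ on each trade;
\item its loss is at most $T$ under every outcome;
\item every price vector it posts has incoherence at most $\epsilon$; and
\item it charges at most $\x'\cdot\rb+\epsilon K\|\rb\|_\infty$ for each bundle
$\rb$, where $\x'$ is the price vector posted just after the trade.
\end{enumerate}
\end{theorem}

The last condition ties charges to prices, and some such condition is needed,
since otherwise the posted prices could be meaningless. Every convex
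differentiable cost function satisfies it, because
$C(\q+\rb)-C(\q)\le\nabla C(\q+\rb)\cdot\rb$. It remains true after adding
per-share fees of average at most $\epsilon$. If those fees rule out arbitrage
in single trades, the third condition follows from
Proposition~\ref{prop:meaning}. The theorem thus applies to the fees of
Section~\ref{sec:fees} too.

Once $T$ exceeds a fixed polynomial in $n$, Corollary~\ref{cor:market} with
$\beta=1$ and $s=\Theta(\log T)$ meets all four conditions with
$\epsilon=O(1/\sqrt{\log T})$. So the two bounds agree up to a constant factor.
For squared Euclidean distance a small gap remains. Since
$\|\x-\y\|_2^2\ge\|\x-\y\|_1^2/K$, the theorem rules out $o(K/\log T)$, while
Proposition~\ref{prop:euclid} achieves $O(K(\log\log T)^3/\log T)$.

\begin{corollary}
The maximum weight of an acyclic subgraph of an $n$-vertex digraph with weights
in $[0,1]$ can be estimated within $\epsilon n^2$ in deterministic time
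$n^{O(1)}2^{O(1/\epsilon^2)}$. Under randomized Gap-ETH, time
$n^{O(1)}2^{o(1/\epsilon^2)}$ does not suffice.
\end{corollary}

Indeed, up to a known additive constant this is the problem of estimating
$h(\w)$ for $\|\w\|_\infty\le1$. For the upper bound, maximize $\w$ over $\Pi_s$
with $s=\Theta(1/\epsilon^2)$, or use the usual dynamic program over subsets if
this $s$ exceeds $n$. For the lower bound, apply Lemma~\ref{lem:reduction} with
$n=\lceil c_0M\rceil$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:meaning}}

Let $\x=\nabla C(\q)$, and let $\y\in\Hull_n$ be nearest to $\x$ in $\ell_1$.
The smallest payoff of $\rb$ is at most $\y\cdot\rb$, and by convexity its cost
is at least $\x\cdot\rb$. So the inequality holds with $\epsilon=\inc(\x)$.

Conversely, suppose that it holds for some $\epsilon\ge0$. Take $\rb=t\w$ with
$\|\w\|_\infty\le1$, divide by $t$, and let $t\downarrow0$. This gives
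$\min_{\y\in\Hull_n}(\y-\x)\cdot\w\le\epsilon K$. By the minimax theorem, the
maximum of the left side over all such $\w$ is $K\,\inc(\x)$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

Let $\zeta\in\{\pm1\}^K$ be uniform. Each of the $n!$ variables
$\zeta\cdot(\rhob(\pi)-\frac12\one)$ is subgaussian with variance proxy $K/4$.
So for some $\zeta$, all of them are at most
$\sqrt{K\ln(n!)/2}\le K\sqrt{\ln n/(n-1)}$. Using
$\|\x-\y\|_1\ge\zeta\cdot(\x-\y)$, we get
\[
\inc(\tfrac12\one+\alpha\zeta)\ge\alpha-\sqrt{\ln n/(n-1)} .
\]
It remains to show that the region contains the cube
$[\frac12-\alpha,\frac12+\alpha]^K$. Megiddo's region does so for $\alpha=1/6$.

For an $s$-local region, it suffices to show that $\Hull_s$ contains the
corresponding cube with $\alpha=1/(12\sqrt s)$. By the separation theorem, we
need that for each bundle $\w$ on $s$ competitors,
$G:=\max_\pi\w\cdot(\rhob(\pi)-\frac12\one)\ge\alpha\|\w\|_1$.

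Put $w_{ji}=-w_{ij}$ and $w_{ii}=0$. For $U\subseteq[s]$ let
$b_i=\sum_{j\in U}w_{ij}$. Rank the set $\{i\notin U:b_i>0\}$ directly ahead of
$U$. Put the remaining competitors either all first or all last, whichever is
better, and order each of the three sets at random. This shows that
$G\ge\frac12\sum_{i\notin U}(b_i)_+$. The same bound holds for the negative
parts, by ranking $\{i\notin U:b_i<0\}$ directly behind $U$. Hence
$G\ge\frac14\sum_{i\notin U}|b_i|$.

Now take $U$ uniformly at random. The event $i\notin U$ is independent of $b_i$,
and $b_i$ is a constant plus $\frac12\sum_j\pm w_{ij}$ with independent signs.
Adding a constant to a symmetric variable cannot decrease its mean absolute
value. Khintchine's inequality therefore gives
\[
G\ge\frac1{16\sqrt2}\sum_i\Bigl(\sum_jw_{ij}^2\Bigr)^{1/2}
\ge\frac{2\|\w\|_1}{16\sqrt{2s}}\ge\alpha\|\w\|_1 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

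The size bound follows from the number and size of the views. For a ranking
$\pi$, the point masses on its labels satisfy every constraint with
$\x=\rhob(\pi)$. By convexity, $\Hull_n\subseteq\Pi_s$. Now fix a feasible
solution $(\x,\mu)$, with $n$ a power of two.

\paragraph{Rounding.}
Choose a uniform sample $\omega$, and draw an assignment $a$ to $P(\omega)$ from
its marginal. Independently for each $i$, draw $\tau_i'$ from the conditional
distribution of $\tau_i$ given $a$. This is defined because
$P(\omega)\cup(\{i\}\times[L])$ lies within a view. Rank the competitors by
$\tau'$, breaking ties uniformly at random. Let $\y\in\Hull_n$ be the expected
payoff vector. It can be computed in the stated time by summing over $\omega$
and $a$. For $i\ne j$, put
\[
d_{ij}=\pE\,\sgn(\tau_j-\tau_i),\qquad d'_{ij}=\E\,\sgn(\tau'_j-\tau'_i).
\]
For $i<j$ we have $2y_{ij}-1=d'_{ij}$, and \eqref{eq:link} gives
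$|2x_{ij}-1-d_{ij}|\le\pP[\tau_i=\tau_j]$. Thus
\begin{equation}\label{eq:xy}
2|x_{ij}-y_{ij}|\le|d_{ij}-d'_{ij}|+\pP[\tau_i=\tau_j].
\end{equation}

\paragraph{Comparing two samples.}
For a binary string $B$ of length $\ell\in[L]$, let $u_B(j)$ be the indicator
that $\tau_j$ begins with $B$. If a label $\tau$ first differs from $B$ at bit
$\ell$, let $c_B(\tau)=B_\ell-\tau(\ell)\in\{\pm1\}$, where $\tau(\ell)$ is the
$\ell$th bit of $\tau$. Otherwise let $c_B(\tau)=0$. Then
\[
\sgn(\tau_j-\tau_i)=\sum_Bc_B(\tau_i)u_B(j),\qquad
\sum_{|B|=\ell}|c_B(\tau_i)|=1\quad\text{for each }\ell .
\]
Fix $i$ and real weights $w_1,\dots,w_n$ with $w_i=0$. For $|B|=\ell$, define
two functions of the bits in $P(\omega)$:
\[
F_B^\omega=\frac1{s_\ell}\sum_{t\le s_\ell}w_{\omega_t}u_B(\omega_t),
\qquad
\bar c_B^{\,\omega}=\pE\bigl[c_B(\tau_i)\mid\text{the bits in }P(\omega)\bigr].
\]
Let $\omega,\omega'$ be independent uniform samples. The rounding makes
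$\tau'_i$ and $\tau'_j$ conditionally independent, so
$d'_{ij}=\E_\omega\pE\sum_B\bar c_B^{\,\omega}u_B(j)$ for $j\neq i$. Each
$\omega'_t$ is uniform and independent of $\omega$. Consequently,
\[
\frac1n\sum_{j\ne i}w_j(d_{ij}-d'_{ij})
=\E_{\omega,\omega'}\pE\sum_B\bigl(c_B(\tau_i)-\bar c_B^{\,\omega}\bigr)F_B^{\omega'} .
\]
For fixed $\omega$ and $\omega'$, the inner expectation is taken under the
genuine distribution $\mu_V$ of the view formed from $\omega,\omega',i$. By the
definition of conditional expectation,
$\pE[(c_B(\tau_i)-\bar c_B^{\,\omega})F_B^\omega]=0$. We may therefore replace
$F_B^{\omega'}$ by $\Delta_B=F_B^{\omega'}-F_B^\omega$. Since
$\sum_{|B|=\ell}|c_B(\tau_i)-\bar c_B^{\,\omega}|\le2$, we obtain
\begin{equation}\label{eq:key}
\frac1n\sum_{j\ne i}w_j(d_{ij}-d'_{ij})
\le2\sum_{\ell=1}^L\E_{\omega,\omega'}\pE\max_{|B|=\ell}|\Delta_B| .
\end{equation}

\paragraph{The fourth moment.}
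Suppose that $|w_j|\le1$ for all $j$, and fix $\ell$. For $|B|=\ell$, write
$s_\ell\Delta_B=\sum_{t\le s_\ell}Z_{B,t}$, where
\[
Z_{B,t}=w_{\omega'_t}u_B(\omega'_t)-w_{\omega_t}u_B(\omega_t).
\]
Because the views agree on common bits, the number
$\pE[Z_{B,t_1}Z_{B,t_2}Z_{B,t_3}Z_{B,t_4}]$ depends on the samples only through
the pairs $(\omega_t,\omega'_t)$ with $t\in\{t_1,\dots,t_4\}$. The competitors
in these pairs are independent and uniform. If some index $t$ occurs exactly
once, exchanging $\omega_t$ and $\omega'_t$ negates this number, so its average
over the samples is zero. Only the terms $Z_{B,t}^4$ and $Z_{B,t}^2Z_{B,t'}^2$
survive.

Pointwise, $Z_{B,t}^2\le2(u_B(\omega_t)+u_B(\omega'_t))\le4$, and so
$\sum_{|B|=\ell}Z_{B,t}^4\le16$. For $t\ne t'$, the sum
$\sum_{|B|=\ell}Z_{B,t}^2Z_{B,t'}^2$ is at most $4$ times a sum of four
indicators. Each indicates that two independent uniform competitors share their
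first $\ell$ bits, so by \eqref{eq:balance} each has mean at most $2^{-\ell}$.
Using $s_\ell\ge s^{7/8}\ge2^\ell$,
\[
\E_{\omega,\omega'}\pE\sum_{|B|=\ell}\Delta_B^4
\le\frac{16s_\ell+3s_\ell^2\cdot16\cdot2^{-\ell}}{s_\ell^4}
\le\frac{64\cdot2^{-\ell}}{s_\ell^2}
\le\frac{64\cdot2^{-\ell/2}}{s^2}.
\]
Drawing $\omega,\omega'$ and then drawing from $\mu_V$ is a genuine random
experiment, so Jensen's inequality applies. It gives
$\E_{\omega,\omega'}\pE\max_{|B|=\ell}|\Delta_B|\le3\cdot2^{-\ell/8}/\sqrt s$.

\paragraph{Summing the errors.}
Apply \eqref{eq:key} with $w_j=\sgn(d_{ij}-d'_{ij})$. These weights do not
depend on the samples. Since $\sum_{\ell\ge1}2^{-\ell/8}<12$, we get
$\sum_{j\ne i}|d_{ij}-d'_{ij}|\le72n/\sqrt s$ for every $i$. By
\eqref{eq:balance},
$\sum_{i<j}\pP[\tau_i=\tau_j]\le n^22^{-L}/2\le n^2/\sqrt s$. Now \eqref{eq:xy}
yields $\|\x-\y\|_1\le18.5\,n^2/\sqrt s$.

For general $n$, padding multiplies this bound by at most $4$, and projecting
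away the dummy competitors preserves coherence. As $K\ge3n^2/8$ for $n\ge4$, the
distance is at most $200K/\sqrt s$. \qed

\subsection{Proof of Proposition~\ref{prop:euclid}}

Views now have $O(s\log s)$ bits. The derivations of \eqref{eq:xy} and
\eqref{eq:key} are unchanged. Take $w_j=d_{ij}-d'_{ij}$. When $\Delta_B^2$ is
expanded, the cross terms vanish by the same exchange argument. Also,
$\sum_{|B|=\ell}Z_{B,t}^2\le2(w_{\omega_t}^2+w_{\omega'_t}^2)$. Hence
$\E_{\omega,\omega'}\pE\sum_{|B|=\ell}\Delta_B^2\le4\|w\|_2^2/(ns)$.

Inequality \eqref{eq:key} now gives $\|w\|_2^2/n\le4L\|w\|_2/\sqrt{ns}$, that
is, $\sum_{j\ne i}(d_{ij}-d'_{ij})^2\le16L^2n/s$. Finally,
$\sum_{i<j}\pP[\tau_i=\tau_j]^2\le n^22^{-L}/2\le n^2/s$. Squaring and summing
\eqref{eq:xy} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}

\paragraph{From a formula to a graph.}
This step is the standard reduction to maximum cut through not-all-equal
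clauses. Repeat literals so that every clause has three. Introduce one global
variable $z$, and a new variable $v$ for each clause
$\lambda_1\vee\lambda_2\vee\lambda_3$. For that clause, write the six
constraints saying that the literals within each of the triples
$(\lambda_1,\lambda_2,v)$ and $(\neg v,\lambda_3,z)$ are pairwise different.
Flipping all variables preserves these constraints, so we may take $z$ to be
false. With the best choice of $v$, four of the six hold if the clause is true,
and two hold if it is false.

Each constraint says that two variables differ or that they agree. Represent the
first kind by an edge. Represent the second by a path of two edges through a new
vertex, which contributes $2$ to the best cut if its ends agree and $1$
otherwise. Discard loops and isolated vertices. The resulting multigraph has
$N\le12M$ edges and at most $24M$ vertices.

Let $\kappa$ be $4M$ plus the number of paths, so that $4M\le\kappa\le10M$. The
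maximum cut $\kappa^*$ equals $\kappa$ if the formula is satisfiable. It is at
most $\kappa'=\lfloor\kappa-2\eta M\rfloor$ if the formula is $\eta$-far.

\paragraph{From a graph to a dense matrix.}
Orient the edges arbitrarily, and let $\Gamma$ be the signed edge--vertex
incidence matrix. For a $0/1$ vector $\xi$ on the vertices, $\Gamma\xi$ has an
entry $\pm1$ for each edge cut by $\xi$, and zeros elsewhere.

Let $m=\lfloor n/5\rfloor$ and $p=\lfloor m/(2N)\rfloor$. If $c_0$ is large,
then $m\ge 2N$ and $p\ge m/(48M)$. Draw $\sigma_1,\dots,\sigma_m$ independently
and uniformly from $\{\pm1\}^N$. Form an $m\times m$ matrix $A$ by giving each
vertex $v$ its own $p\deg(v)$ rows, with entries
\[
A_{ij}=(\Gamma^\top\sigma_j)_v/\deg(v)\in[-1,1],
\]
and setting all other rows to zero. Let
$\Phi=\max_{I,J\subseteq[m]}\sum_{i\in I,j\in J}A_{ij}$.

If $I$ contains a fraction $\xi_v$ of the rows of each vertex $v$, the best $J$
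gives $p\sum_j(\sigma_j\cdot\Gamma\xi)_+$. This is convex in $\xi$, so
\[
\Phi=p\max_{\xi\text{ a }0/1\text{ vector}}\ \sum_{j=1}^m(\sigma_j\cdot\Gamma\xi)_+ .
\]

Let $g(k)$ be the expected positive part of a sum of $k$ independent signs. It
is nondecreasing, computable in time polynomial in $k$, and asymptotic to
$\sqrt{k/(2\pi)}$. So there is a $\gamma_1>0$, depending only on $\eta$, with
$g(\kappa)-g(\kappa')\ge4\gamma_1\sqrt M$ for all large $M$.

Fix a $\xi$ that cuts $k$ edges. The average
$\frac1m\sum_j(\sigma_j\cdot\Gamma\xi)_+$ has mean $g(k)$. It changes by at most
$2/m$ when one of the $mN$ signs is flipped. By McDiarmid's inequality, it
deviates from $g(k)$ by more than $\gamma_1\sqrt M$ with probability at most
$2e^{-m\gamma_1^2/24}$. There are at most $2^{24M}$ choices of $\xi$. For large
$c_0$, with probability at least $0.99$,
\[
|\Phi/(pm)-g(\kappa^*)|\le\gamma_1\sqrt M .
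\]
Put $\theta_0=pm(g(\kappa)+g(\kappa'))/2$. On this event, $\Phi$ lies above
$\theta_0$ in the satisfiable case and below $\theta_0$ in the far case. In both
cases the margin is at least $pm\gamma_1\sqrt M\ge\gamma_1m^2/(48\sqrt M)$.

\paragraph{From a matrix to a bundle.}
Form five groups of $m$ competitors: the \emph{rows}, the \emph{columns}, and
three groups of \emph{anchors} $G_1,G_2,G_3$. Leftover competitors appear in no
bet. With $i$ ranging over rows, $j$ over columns, and $a_k$ over $G_k$, the
bundle holds
\begin{itemize}
\item one share of each bet ``$a_1$ beats $a_2$'' and ``$a_2$ beats $a_3$'';
\item $1/8$ share of each bet ``$i$ beats $a_1$,'' ``$a_2$ beats $i$,'' and
``$i$ beats $a_3$'';
\item $1/8$ share of each bet ``$a_1$ beats $j$,'' ``$j$ beats $a_2$,'' and
``$a_3$ beats $j$'';
\item $A_{ij}/16$ shares of each bet ``$j$ beats $i$.''
\end{itemize}
We claim that its largest payoff is $\frac52m^2+\Phi/16$.

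Suppose first that the anchors form three consecutive blocks, in the order
$G_1,G_2,G_3$. They divide the ranking into four slots. From its bets with
anchors, a row earns $m/4$ in slots 1 and 3, and $m/8$ in slots 2 and 4. For a
column these amounts are reversed. Moving one row or column changes the payoff
of the last family of bets by at most $m/16$. So in a best ranking of this form,
all rows are in slots 1 and 3, and all columns are in slots 2 and 4. Column $j$
then beats row $i$ exactly when $j$ is in slot 2 and $i$ is in slot 3. The best
payoff is therefore $2m^2+m^2/2+\Phi/16$, where $\Phi\ge0$.

Now take any ranking. Members of $G_1$ have identical bets and no bets with each
other. Moving all of them next to the member whose bets pay most does not lower
the payoff. Do the same for $G_2$ and then $G_3$, which does not split the
earlier blocks. If the three blocks are out of order, the payoff is at most
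$m^2+6m^2/8+m^2/16<\frac52m^2$. This proves the claim.

Each pair of competitors appears in at most one bet, and all denominators are at
most $16m\le4n$. So the position equals a simple bundle $\w$ plus a known amount
$b$ of cash. The lemma follows with $\theta=\frac52m^2+\theta_0/16-b$ and a
sufficiently small $\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\eta,\delta$ be as in Gap-ETH, and let $\gamma,c_0$ be as in
Lemma~\ref{lem:reduction}. Let $\delta'>0$ be a constant to be fixed below, and
put $c=\min\{\delta'/c_0,\gamma\sqrt{\delta'}\}$. Suppose that a market maker
with the four properties exists.

Given a formula with $M$ clauses, where $M$ is large, find the least $n$ with
$\log_2T(n)\ge\delta'M$. By regularity, $\log_2T(n)\le2\delta'M$. Since
$T(n)\le2^{cn}$, we have $n\ge\delta'M/c\ge c_0M$. Compute $\w$ and $\theta$
using the lemma. Buy $\w$ from the market maker $T$ times, and let $\x_t$ be the
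prices posted after the $t$th purchase. Put $v=\max_t\x_t\cdot\w$.

With probability at least $0.89$, the conclusion of the lemma and all four
properties hold. The third property gives $v\le h(\w)+\epsilon K$. By the
fourth, the market maker collects at most $T(v+\epsilon K)$. Under the outcome
that is best for $\w$, it pays out $Th(\w)$. The second property therefore gives
$v\ge h(\w)-\epsilon K-1$. For large $M$,
\[
|v-h(\w)|\le\epsilon K+1\le\frac{cn^2}{2\sqrt{\delta'M}}+1
<\frac{\gamma n^2}{\sqrt M}.
\]
Comparing $v$ with $\theta$ thus distinguishes satisfiable formulas from
$\eta$-far ones.

Since $n\le T$, the whole procedure takes time $O(T^a)$ for an absolute constant
$a$. With $\delta'=\delta/(2a)$ this is $O(2^{\delta M})$, contradicting
randomized Gap-ETH. \qed

\end{document}
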